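\documentclass[12pt,oneside]{article}

\usepackage[ruled]{algorithm2e}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sharp Error Tolerances for the Inexact Cyclic Block Proximal Gradient Method with $\delta$-Subgradient Errors}
\author{Claude}
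\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Inexact Cyclic Block Proximal Gradient (I-CBPG) method for convex composite problems with $p$ blocks is known to reach accuracy $\cO(\sqrt\delta)$ with a fixed tolerance $\delta$, and to converge at the rate $\cO(1/k)$ with tolerances $\cO(k^{-2})$. We determine how far these guarantees improve when each proximal step satisfies its optimality condition with a $\delta$-subgradient in place of a subgradient, as dual and Frank--Wolfe inner solvers certify. We assume that the tolerances and the objective values are non-increasing, and that the iterates stay within distance $R$ of a minimizer. Suppose the smooth part is quadratic and $p\geq3$. Then for $p\delta\leq R^2$ the worst limiting error over all dimensions equals $pR^2(p\delta/R^2)^{p/(2p-2)}$ up to absolute constants, and the worst-case rate is $\cO(1/k)$ if and only if the tolerances are $\cO(k^{-(2-2/p)})$. Explicit LASSO problems give the lower bounds. For general smooth convex functions neither of the known exponents improves, even with two blocks in $\R^4$. In both cases, random block selection has limiting expected error at most $p\delta$.
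\end{abstract}

\section{Introduction}

We study how accurately a cyclic block method must solve its subproblems when it is applied to
\begin{equation}\label{eq:problem}
F^*:=\min\left\{F(x):=f(x)+\sum_{i=1}^p\Psi_i(x_i)\;:\;x=(x_1,\ldots,x_p)\in\R^{n_1}\times\cdots\times\R^{n_p}\right\}.
\end{equation}
Here $f$ is convex and differentiable, the functions $\Psi_i$ are proper, closed, and convex, and the minimum is attained. Our main case is that of quadratic $f$. It includes the LASSO, the group LASSO, and the dual problem behind Dykstra's projection algorithm.

With exact steps, the cyclic block proximal gradient method converges at the rate $\cO(1/k)$ in the number $k$ of cycles when sublevel sets are bounded \cite{BT13,ST16}. The dependence of this rate on $p$ is studied in \cite{SH15,SY21,KGHN25}. In particular, Sun and Ye \cite{SY21} show that the cyclic order can be slower than the random order by a factor of order $p^2$.

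Inexact proximal steps are analyzed in \cite{SLB11} for a single block and in \cite{TRG16} for randomly chosen blocks. Maia, Gutman, and Hughes \cite{MGH22} treat the cyclic order with their Inexact Cyclic Block Proximal Gradient (I-CBPG) method; see also \cite{Maia25}. They prove that a fixed tolerance $\delta$ leaves a limiting error, or \emph{error floor}, of $\cO(\sqrt\delta)$, and that tolerances $\delta_k=\cO(k^{-2})$ preserve the rate $\cO(1/k)$ \cite[Theorems 3.4 and 3.6]{MGH22}. Their tool is the $\delta$-Second Prox Theorem. It splits the error of a proximal step into a residual vector and a slack in the subgradient inequality.

The residual alone forces both exponents, as a one-dimensional example in Section \ref{sec:prox} shows. However, common inner solvers produce no residual. Their errors consist only of slack, and are called \emph{type-2} errors by Salzo and Villa \cite{SV12}. For methods without blocks, such errors enter the convergence bounds through $\delta$ instead of $\sqrt\delta$ \cite{SV12,VSBV13}; see \cite{BTB20} for a survey and for tight analyses. So it is natural to expect I-CBPG to have an $\cO(\delta)$ error floor under type-2 errors. We know of no earlier work that decides this. We show that the expectation is false. For quadratic $f$, the true exponent lies strictly between $1/2$ and $1$ once $p\geq 3$, and the number of blocks determines it.

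\subsection{Contributions and Outline}

All results below concern type-2 errors, non-increasing tolerances, and steps that do not increase $F$. For the cyclic method, $R$ bounds the distance from every iterate to a minimizer, measured in the pre-conditioned norm.
\begin{itemize}
\item In Section \ref{sec:prox}, we relate type-2 errors to the $\delta$-Second Prox Theorem and to computable stopping rules. As a point of comparison, we record that random block selection has an expected error floor of at most $p\delta$ (Proposition \ref{prop:random}).

\item In Section \ref{sec:upper}, we improve both exponents of \cite{MGH22} for quadratic $f$. For $p\geq3$ and $p\delta\leq R^2$, the error floor is at most $8\Lambda(\delta)$, where
\begin{equation}\label{eq:Lambda}
\Lambda(\delta):=pR^2\left(\frac{p\delta}{R^2}\right)^{p/(2p-2)},
\end{equation}
and tolerances $\cO(k^{-(2-2/p)})$ preserve the rate $\cO(1/k)$ (Theorem \ref{thm:upper} and its corollaries). With three blocks, for example, the floor is $\cO(\delta^{3/4})$ and tolerances $\cO(k^{-4/3})$ suffice. With two blocks the floor is at most $2\delta$.

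\item In Section \ref{sec:lower}, we prove matching lower bounds. For each $p\geq3$ and $0<p\delta\leq R^2$, we construct a LASSO problem on which I-CBPG can cycle forever with error at least $\Lambda(\delta)/720$ (Theorem \ref{thm:lasso}). Its dimension grows as $\delta\to0$. We also construct a non-quadratic problem with two blocks in $\R^4$ whose error floor is at least $R\sqrt\delta/6$ when $2\delta\leq R^2$ (Theorem \ref{thm:general}). It follows that a worst-case rate of $\cO(1/k)$ requires tolerances $\cO(k^{-(2-2/p)})$ for quadratic $f$ with $p\geq3$, and $\cO(k^{-2})$ for general $f$ with $p\geq2$ (Corollary \ref{cor:threshold}).
\end{itemize}

We borrow several ideas. Combining subgradient inequalities through a convolution, and checking positivity in the frequency domain, is the multiplier method of Zames and Falb \cite{ZF68}. Lessard, Recht, and Packard \cite{LRP16} apply it to optimization algorithms with exponential weights. Periodic orbits serve as counterexamples for first-order methods in \cite{GDT23}, and slowly rotating modes of the cyclic method underlie \cite{SY21}. The new ingredients here are a multiplier of fractional order $1-2/p$ and a superposition of rotating modes that matches it.

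\section{Type-2 Errors and the $\delta$-Second Prox Theorem}\label{sec:prox}

In this section, we describe the error model. Let $\Psi$ be proper, closed, and convex, let $B\succ0$, and write $\|y\|_B^2=\ip{By}{y}$. Given $x$ and $g$, the pre-conditioned proximal subproblem asks us to minimize
\[
\mathcal P(u):=\ip{g}{u}+\tfrac12\|u-x\|_B^2+\Psi(u).
\]
The set of its $\delta$-minimizers is denoted $\Prox^B_\Psi(x,g,\delta)$. For $u\in\dom\Psi$, we write $s\in\partial_\delta\Psi(u)$ if $\Psi(y)\geq\Psi(u)+\ip{s}{y-u}-\delta$ for every $y$. In terms of the conjugate function, this says that $\Psi(u)+\Psi^*(s)-\ip{s}{u}\leq\delta$.

\begin{theorem}[$\delta$-Second Prox {\cite[Theorem 2.2]{MGH22}}]\label{thm:second-prox}
A point $u$ lies in $\Prox^B_\Psi(x,g,\delta)$ if and only if there are $\delta'\geq0$ and a vector $v$ with
\[
\delta'+\tfrac12\|v\|_{B^{-1}}^2\leq\delta\qquad\text{and}\qquad v-g-B(u-x)\in\partial_{\delta'}\Psi(u).
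\]
\end{theorem}

If the residual $v$ may use the whole tolerance, then an error floor of order $\sqrt\delta$ is unavoidable. Take $f(x)=\sqrt{2\delta}\,x$ and $B=1$, and let $\Psi$ be the indicator of $[0,R]$. The choice $v=f'(R)$ and $\delta'=0$ shows that the method may stay at $x=R$, where its error is $R\sqrt{2\delta}$.

We therefore consider the case $v=0$. Following \cite{SV12}, we call $u$ a \emph{type-2} element of $\Prox^B_\Psi(x,g,\delta)$ if
\begin{equation}\label{eq:type2}
-g-B(u-x)\in\partial_\delta\Psi(u).
\end{equation}
The exact minimizer of $\mathcal P$ always qualifies. To see how \eqref{eq:type2} is checked in practice, consider the dual objective $\mathcal Q(s):=\ip{g+s}{x}-\frac12\|g+s\|_{B^{-1}}^2-\Psi^*(s)$. Expanding the square gives the standard identity \cite[Section 2]{BTB20}
\[
\mathcal P(u)-\mathcal Q(s)=\tfrac12\|s+g+B(u-x)\|_{B^{-1}}^2+\bigl[\Psi(u)+\Psi^*(s)-\ip{s}{u}\bigr].
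\]
A dual solver returns $u=x-B^{-1}(g+s)$, so its duality gap is at most $\delta$ exactly when \eqref{eq:type2} holds \cite{VSBV13}. If $\Psi$ is an indicator function, then \eqref{eq:type2} says that the Frank--Wolfe gap at $u$ is at most $\delta$, which is the stopping rule of \cite{LZ16}. A small duality gap at an arbitrary pair $(u,s)$ need not imply \eqref{eq:type2}.

We now return to \eqref{eq:problem}. Let $U_i$ embed $\R^{n_i}$ as the $i$th block, and let $\nabla_if=U_i^T\nabla f$. We assume throughout that matrices $B_i\succ0$ are given with
\begin{equation}\label{eq:smooth}
f(x+U_it)\leq f(x)+\ip{\nabla_if(x)}{t}+\tfrac12\|t\|_{B_i}^2\qquad\text{for all }x,t,
\end{equation}
and we set $\|x\|_B^2=\sum_i\|x_i\|_{B_i}^2$. The block constants $L_i$ of \cite{MGH22} are thus absorbed into $B_i$, which multiplies the tolerance of block $i$ by $L_i$. A \emph{type-2 step} on block $i$ with tolerance $\delta$ changes only that block, and produces a point $x^+$ with
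\begin{equation}\label{eq:step}
-\nabla_if(x)-B_i(x_i^+-x_i)\in\partial_\delta\Psi_i(x_i^+)\qquad\text{and}\qquad F(x^+)\leq F(x).
\end{equation}

For randomly chosen blocks, the usual potential argument \cite{LX15} shows that these errors enter linearly. The case $p=1$ of the next result is the ordinary proximal gradient method.

\begin{proposition}[Random Block Selection]\label{prop:random}
Let $x^*$ minimize $F$. Starting from $x^0\in\dom F$, take $pk$ type-2 steps with tolerance $\delta$, choosing each block uniformly and independently of the past. The resulting point $x^k$ satisfies
\[
\mathbb E[F(x^k)]-F^*\leq\frac{F(x^0)-F^*+\frac12\|x^0-x^*\|_B^2}{k}+p\delta .
\]
\end{proposition}

\begin{proof}
Let $V(x)=F(x)-F^*+\frac12\|x-x^*\|_B^2$, and consider a step $d=x_i^+-x_i$. By \eqref{eq:smooth}, \eqref{eq:step}, and expansion of the square,
\begin{align*}
f(x^+)-f(x)&\leq\ip{\nabla_if(x)}{d}+\tfrac12\|d\|_{B_i}^2,\\
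\Psi_i(x_i^+)-\Psi_i(x_i^*)&\leq\ip{\nabla_if(x)+B_id}{x_i^*-x_i^+}+\delta,\\
\tfrac12\|x^+-x^*\|_B^2-\tfrac12\|x-x^*\|_B^2&=\ip{B_id}{x_i^+-x_i^*}-\tfrac12\|d\|_{B_i}^2 .
\end{align*}
Hence $V(x^+)-V(x)\leq\ip{\nabla_if(x)}{x_i^*-x_i}+\Psi_i(x_i^*)-\Psi_i(x_i)+\delta$. By convexity, the average of the right-hand side over $i$ is at most $\delta-(F(x)-F^*)/p$. Sum over the $pk$ steps, and use $V\geq0$ and the monotonicity of $F$.
\end{proof}

\section{Convergence of I-CBPG with Type-2 Errors}\label{sec:upper}

In this section, we analyze I-CBPG when all its steps are of type 2.

\medskip
\begin{algorithm}[H]
\caption{I-CBPG with Type-2 Errors}\label{alg:main}
\KwData{$x^0\in\dom F$ and tolerances $\delta_1\geq\delta_2\geq\cdots\geq0$}
\For{$k=0,1,2,\ldots$}{
$x^{k,0}:=x^k$\;
\For{$i=1,\ldots,p$}{
obtain $x^{k,i}$ from $x^{k,i-1}$ by a step \eqref{eq:step} on block $i$ with tolerance $\delta_{k+1}$\;
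}
$x^{k+1}:=x^{k,p}$\;
}
\end{algorithm}
\medskip

A \emph{run of radius $R$}, where $R>0$, is a sequence generated by Algorithm \ref{alg:main} such that $\|x^k-x^*\|_B\leq R$ for all $k$ and some fixed minimizer $x^*$. For instance, $R$ may be the radius of the initial sublevel set about $x^*$.\footnote{We state monotonicity and the radius bound in the form in which the proofs of \cite{MGH22} use them. The January 2022 version of that paper prints the monotonicity condition for $f$, and defines its radius at $x^0$. In the periodic runs of Section \ref{sec:lower}, the quantities $f$, $F$, and $\|x^k-x^*\|_B$ are all constant, so those runs satisfy either form.} We write
\[
\epsilon_k:=F(x^k)-F^*,\qquad\beta:=\frac2p,\qquad\theta:=1-\frac2p .
\]
The exponent in \eqref{eq:Lambda} is $1/(1+\theta)$.

For the rest of this section, $f$ is a convex quadratic. The change of variables $x_i\mapsto B_i^{1/2}x_i$ preserves \eqref{eq:step}, so we may assume that $B_i=I$. Write the Hessian of $f$ as $A^TA$ with $A=(A_1,\ldots,A_p)$. Then \eqref{eq:smooth} says that $P_i:=I-A_i^TA_i\succeq0$.

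The analysis has three steps. We first express the $\delta$-subgradients as linear functions of the iterates (Lemma \ref{lem:linear}). We then show that they correlate positively with a fractional difference of the iterates (Lemma \ref{lem:positive}). Finally, we turn this into a recurrence for $\epsilon_k$ that spans many cycles (Lemma \ref{lem:recurrence}).

\begin{lemma}[Linear Form of the $\delta$-Subgradients]\label{lem:linear}
Consider a run of radius $R$ and a base point $\bar x\in\dom F$. Put $u^k=x^k-\bar x$ and $\psi(u)=F(\bar x+u)-F(\bar x)-\frac12\|Au\|^2$. For $k\geq1$, define $g^k$ by
\begin{equation}\label{eq:g}
g_i^k:=P_i(u_i^k-u_i^{k-1})+A_i^T\Bigl(\sum_{j\leq i}A_ju_j^k+\sum_{j>i}A_ju_j^{k-1}\Bigr).
\end{equation}
Then the following hold for $k\geq1$.
\begin{enumerate}[(i)]
\item $\psi(u)\geq\psi(u^k)+\ip{g^k}{u^k-u}-p\delta_k$ for all $u$.
\item $g^k=A^TAu^k+M(u^k-u^{k-1})$, where $M$ is a fixed matrix with $\|M\|\leq p$.
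\item If $\bar x=x^*$, then $\epsilon_k\leq\frac12\|Au^k\|^2-\ip{g^k}{u^k}+p\delta_k\leq2pR^2+p\delta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $f$ is quadratic, $\psi(u)=\ip{\nabla f(\bar x)}{u}+\sum_i[\Psi_i(\bar x_i+u_i)-\Psi_i(\bar x_i)]$ and
\[
\nabla_if(x^{k-1,i-1})+x_i^k-x_i^{k-1}=\nabla_if(\bar x)+g_i^k .
\]
Add the $p$ subgradient inequalities supplied by \eqref{eq:step}.

(ii) Take $M$ block upper triangular, with $M_{ii}=P_i$ and $M_{ij}=-A_i^TA_j$ for $j>i$. Each block has norm at most $1$, so $\|M\|\leq p$.

(iii) We have $\epsilon_k=\psi(u^k)+\frac12\|Au^k\|^2$, so the first inequality is (i) with $u=0$. The second follows from (ii), since $\|u^k\|\leq R$ and $\|u^k-u^{k-1}\|\leq2R$.
\end{proof}

With two blocks, part (iii) telescopes. This reflects the known fact that two quadratically coupled blocks behave like a single proximal gradient step \cite{CP15}.

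\begin{proposition}[Two Blocks]\label{prop:two}
If $f$ is quadratic and $p=2$, then every run of radius $R$ satisfies $\epsilon_k\leq R^2/(2(k-j))+2\delta_{j+1}$ for $0\leq j<k$.
\end{proposition}

\begin{proof}
Take $\bar x=x^*$ and put $y_i^k=A_iu_i^k$. By \eqref{eq:g},
\[
\ip{g^k}{u^k}=\sum_{i=1}^2\ip{P_i(u_i^k-u_i^{k-1})}{u_i^k}+\ip{y_1^k+y_2^{k-1}}{y_1^k}+\ip{y_2^k+y_1^k}{y_2^k}.
\]
Apply $2\ip{a+b}{a}=\|a+b\|^2+\|a\|^2-\|b\|^2$ to each term, using the seminorm of $P_i$ for the first two. This gives $\ip{g^k}{u^k}\geq\frac12\|Au^k\|^2+V_k-V_{k-1}$, where $V_k=\frac12\ip{P_1u_1^k}{u_1^k}+\frac12\|u_2^k\|^2\in[0,R^2/2]$. Lemma \ref{lem:linear}(iii) now yields $\epsilon_k\leq V_{k-1}-V_k+2\delta_k$. Sum over the indices $j+1,\ldots,k$ and use monotonicity.
\end{proof}

From now on $p\geq3$, so $\theta\in[1/3,1)$. The binomial series
\[
(1-z)^\theta=1-\sum_{m\geq1}w_mz^m
\]
has $w_m>0$ and $\sum_mw_m=1$. For a sequence $\{u^k\}_{k\in\Z}$ that vanishes for $k\leq0$, we define the \emph{fractional difference}
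\[
(\cD u)^k:=\sum_{m\geq1}w_m(u^k-u^{k-m}).
\]
Its generating function is $(1-z)^\theta$ times that of $u$. The next lemma is where the number of blocks determines the exponent.

\begin{lemma}[Fractional Positivity]\label{lem:positive}
Let $p\geq3$, $h\in(0,1)$, and $q=1-h$. Let $\{u^k\}$ be bounded with $u^k=0$ for $k\leq0$, and define $g^k$ by \eqref{eq:g}. Then
\[
\sum_{k\geq1}q^k\ip{g^k}{(\cD u)^k}\geq\Bigl(\frac12+\frac1{4p}\Bigr)h^\theta\sum_{k\geq1}q^k\|Au^k\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\hat u=\sum_{k\geq1}u^kz^k$ and $\hat g=\sum_{k\geq1}g^kz^k$. We use $a^{\mathsf H}$ for the conjugate transpose of $a$. By Parseval's identity on the circle $|z|^2=q$, it suffices to prove that
\begin{equation}\label{eq:pointwise}
2\re\bigl[(1-z)^\theta\hat g^{\mathsf H}\hat u\bigr]\geq\Bigl(1+\frac1{2p}\Bigr)h^\theta\|A\hat u\|^2
\end{equation}
on that circle. Write $1-z=\ell e^{-\ii\gamma}$ with $\ell>0$ and $|\gamma|<\pi/2$. By conjugation and continuity, we may assume that $\gamma>0$. The equation $|z|^2=1-h$ becomes
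\begin{equation}\label{eq:circle}
2\ell\cos\gamma=h+\ell^2 .
\end{equation}
Put $\alpha=\beta\gamma$, so that $p\alpha=2\gamma<\pi$. For $0\leq i\leq p$, let $r_i=\sum_{j\leq i}A_j\hat u_j+z\sum_{j>i}A_j\hat u_j$. Then
\[
r_p=A\hat u,\qquad r_0=zr_p,\qquad r_i-r_{i-1}=(1-z)A_i\hat u_i,\qquad\hat g_i=(1-z)P_i\hat u_i+A_i^Tr_i .
\]
Consequently,
\begin{equation}\label{eq:split}
2\re\bigl[(1-z)^\theta\hat g^{\mathsf H}\hat u\bigr]=2\ell^{1+\theta}\cos\alpha\sum_{i=1}^p\hat u_i^{\mathsf H}P_i\hat u_i+\ell^{-\beta}Q\geq\ell^{-\beta}Q,
\end{equation}
where $Q:=2\re\bigl[e^{\ii\alpha}\sum_{i=1}^pr_i^{\mathsf H}(r_i-r_{i-1})\bigr]$.

We bound $Q$ by an inequality of discrete Wirtinger type (compare \cite{FTT55}). For $\xi\in(0,\pi)$ and complex vectors $a,b$, define
\[
S_\xi(a,b):=\frac{(\|a\|^2+\|b\|^2)\cos\xi-2\re a^{\mathsf H}b}{\sin\xi}.
\]
If $\xi,\xi'>0$ and $\xi+\xi'<\pi$, then expanding the square shows that
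\begin{equation}\label{eq:triangle}
S_\xi(a,b)+S_{\xi'}(b,c)-S_{\xi+\xi'}(a,c)=\frac{\sin(\xi+\xi')}{\sin\xi\sin\xi'}\left\|b-\frac{a\sin\xi'+c\sin\xi}{\sin(\xi+\xi')}\right\|^2\geq0 .
\end{equation}
Set $t_j=e^{-\ii j\alpha}r_j$. Since $p\alpha<\pi$, we may apply \eqref{eq:triangle} $p-1$ times to obtain
\begin{align*}
Q&=(\|t_p\|^2-\|t_0\|^2)\cos\alpha+\sin\alpha\sum_{j=1}^pS_\alpha(t_{j-1},t_j)\\
&\geq h\|r_p\|^2\cos\alpha+S_{2\gamma}(t_0,t_p)\sin\alpha .
\end{align*}
We have $t_p^{\mathsf H}t_0=e^{2\ii\gamma}z\|r_p\|^2$ and $\re(e^{2\ii\gamma}z)=\cos2\gamma-\ell\cos\gamma$. Together with \eqref{eq:circle}, this gives
\[
S_{2\gamma}(t_0,t_p)=\frac{2\ell\cos\gamma-h\cos2\gamma}{\sin2\gamma}\,\|r_p\|^2=\frac{2h\sin^2\gamma+\ell^2}{\sin2\gamma}\,\|r_p\|^2 .
\]
Since $\gamma-\alpha=\theta\gamma$, it follows that
\[
Q\geq\frac{1}{\cos\gamma}\left[h\cos(\theta\gamma)+\ell^2\,\frac{\sin(\beta\gamma)}{2\sin\gamma}\right]\|r_p\|^2 .
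\]
Concavity on $[0,\pi/2]$ gives $\cos(\theta\gamma)\geq\theta\cos\gamma+\beta$ and $\sin(\beta\gamma)\geq\beta\sin\gamma$. The coefficient of $\|r_p\|^2$ is therefore at least
\[
\theta h+\frac{\beta(2h+\ell^2)}{2\cos\gamma}
=\theta h+\frac{\beta h}{2\cos\gamma}+\beta\ell
\geq\theta\Bigl(1+\frac1{p-2}\Bigr)h+\beta\ell
\geq\Bigl(1+\frac1{p-2}\Bigr)^{\theta}h^\theta\ell^\beta .
\]
Here the equality uses \eqref{eq:circle}, and the last step is the AM--GM inequality with weights $\theta$ and $\beta$. Finally, $(1+\frac1{p-2})^{(p-2)/p}\geq2^{1/p}\geq1+\frac1{2p}$. Inserting these bounds into \eqref{eq:split} proves \eqref{eq:pointwise}.
\end{proof}

We now derive the recurrence. Its free parameter $h$ plays the role of the reciprocal of the number of cycles over which progress is measured.

\begin{lemma}[Multi-Cycle Recurrence]\label{lem:recurrence}
Let $f$ be quadratic and $p\geq3$. For every run of radius $R$, all $0\leq j\leq k$, and all $h\in(0,1]$,
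\begin{equation}\label{eq:recurrence}
\epsilon_k\leq4p\left[\frac{\epsilon_j}{(k-j+1)h}+hR^2+p\delta_{j+1}h^{-\theta}\right].
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume that $h<1$. Put $q=1-h$. We first prove that, for each $l\geq0$,
\begin{equation}\label{eq:one-index}
\epsilon_l\leq4p\Bigl[h\sum_{m\geq1}q^{m-1}(\epsilon_l-\epsilon_{l+m})+hR^2+p\delta_{l+1}h^{-\theta}\Bigr].
\end{equation}
A tail of a run of radius $R$ is again such a run, so it suffices to treat $l=0$. Write $\delta=\delta_1$, apply Lemma \ref{lem:linear} with $\bar x=x^0$, and set $u^k=0$ for $k<0$. The sequence $\psi^k:=\psi(u^k)$ vanishes for $k\leq0$. It is bounded, since $\|u^k\|\leq2R$ and
\begin{equation}\label{eq:psi}
-\psi^k=\epsilon_0-\epsilon_k+\tfrac12\|Au^k\|^2\qquad(k\geq0).
\end{equation}
For $k\geq1$ and $j\in\Z$, Lemma \ref{lem:linear}(i) gives
\[
E_{k,j}:=\psi^j-\psi^k-\ip{g^k}{u^k-u^j}+p\delta\geq0 .
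\]
All indices $j\leq0$ give the same value, which we call $E_k$. With $W_m:=\sum_{t>m}w_t$, we obtain
\begin{equation}\label{eq:combine}
W_{k-1}E_k\leq\sum_{m\geq1}w_mE_{k,k-m}=-(\cD\psi)^k-\ip{g^k}{(\cD u)^k}+p\delta .
\end{equation}
Multiply \eqref{eq:combine} by $q^k$ and sum over $k\geq1$. We have $\sum_kq^k(\cD\psi)^k=h^\theta\sum_kq^k\psi^k$. Thus \eqref{eq:psi} and Lemma \ref{lem:positive} give
\begin{equation}\label{eq:summed}
\sum_{k\geq1}q^k\Bigl[W_{k-1}E_k+\frac{h^\theta}{4p}\|Au^k\|^2\Bigr]\leq\sum_{k\geq1}q^k\bigl[h^\theta(\epsilon_0-\epsilon_k)+p\delta\bigr].
\end{equation}

The numbers $W_m$ are the coefficients of $(1-z)^{\theta-1}$. Hence $W_0=1$ and, for $m\geq1$,
\[
W_m=\prod_{t=1}^m\Bigl(1-\frac\theta t\Bigr)\geq\beta\prod_{t=2}^m\Bigl(1-\frac1t\Bigr)^\theta=\beta m^{-\theta}\geq\beta h^\theta q^m ,
\]
where the last step uses $(mh)^\theta\leq e^{mh}\leq q^{-m}$. So the left-hand side of \eqref{eq:summed} is at least $\frac{h^\theta}{2p}\sum_kq^{2k-1}(E_k+\frac12\|Au^k\|^2)$. Introduce the weights $\rho_k=(1-q^2)q^{2k-2}$ for $k\geq1$, which sum to one. Since $1-q^2\leq2h$, we conclude that
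\begin{equation}\label{eq:average}
\sum_{k\geq1}\rho_k\Bigl(E_k+\tfrac12\|Au^k\|^2\Bigr)\leq4p\Bigl[h\sum_{k\geq1}q^{k-1}(\epsilon_0-\epsilon_k)+p\delta h^{-\theta}\Bigr].
\end{equation}

Next we compare with the minimizer. Let $u^*=x^*-x^0$, so that $\psi(u^*)=-\epsilon_0-\frac12\|Au^*\|^2$. Lemma \ref{lem:linear}(i) gives $\psi(u^*)\geq-E_k-\ip{g^k}{u^*}$. By part (ii) of that lemma,
\begin{equation}\label{eq:compare}
\epsilon_0\leq E_k+\ip{g^k}{u^*}-\tfrac12\|Au^*\|^2\leq E_k+\tfrac12\|Au^k\|^2+\ip{M(u^k-u^{k-1})}{u^*}.
\end{equation}
Summation by parts shows that
\[
\Bigl\|\sum_{k\geq1}\rho_k(u^k-u^{k-1})\Bigr\|=\Bigl\|\sum_{k\geq1}(\rho_k-\rho_{k+1})u^k\Bigr\|\leq2R\rho_1\leq4hR .
\]
Average \eqref{eq:compare} with the weights $\rho_k$. The last term contributes at most $4phR^2$, and \eqref{eq:average} bounds the rest. This proves \eqref{eq:one-index}.

Finally, sum \eqref{eq:one-index} over $l=j,\ldots,k$. Monotonicity gives $\epsilon_l\geq\epsilon_k$, $\delta_{l+1}\leq\delta_{j+1}$, and $\sum_{l=j}^k(\epsilon_l-\epsilon_{l+m})\leq m\epsilon_j$. Since $h\sum_{m\geq1}mq^{m-1}=1/h$, we obtain \eqref{eq:recurrence}.
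\end{proof}

The following theorem covers fixed and decreasing tolerances together. Its condition $pD\leq R^2$ can always be met by enlarging $R$.

\begin{theorem}[Convergence of I-CBPG with Type-2 Errors]\label{thm:upper}
Let $f$ be a convex quadratic and $p\geq3$. Suppose that $\delta_k\leq Dk^{-a}$ for all $k\geq1$, where $0\leq a\leq2-2/p$ and $pD\leq R^2$. Then every run of Algorithm \ref{alg:main} of radius $R$ satisfies
\[
F(x^k)-F^*\leq\frac{256\,p^2R^2}{k}+32\,\Lambda(Dk^{-a})\qquad\text{for all }k\geq1 .
\]
\end{theorem}

\begin{proof}
Call the right-hand side $b_k$. We use induction on $k$. If $k<32p$, then Lemma \ref{lem:linear}(iii) gives $\epsilon_k\leq3pR^2\leq b_k$. If $k\geq32p$, put
\[
j=\lceil k/2\rceil,\qquad h_0=\left(\frac{pDj^{-a}}{R^2}\right)^{1/(1+\theta)},\qquad h=\max\Bigl\{\frac{32p}{k},\,h_0\Bigr\}\leq1 .
\]
Then $(k-j+1)h\geq16p$, $p\delta_{j+1}h^{-\theta}\leq h_0R^2$, and $ph_0R^2=\Lambda(Dj^{-a})$. Lemma \ref{lem:recurrence} gives
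\[
\epsilon_k\leq\frac{\epsilon_j}{4}+\frac{128\,p^2R^2}{k}+8\Lambda(Dj^{-a}).
\]
Since $k/j\leq2$ and $a\leq1+\theta$, we have $\Lambda(Dj^{-a})\leq2\Lambda(Dk^{-a})$ and $b_j\leq2b_k$. The induction hypothesis now yields $\epsilon_k\leq b_j/4+b_k/2\leq b_k$.
\end{proof}

\begin{corollary}[Fixed Error Case]\label{cor:fixed}
Let $f$ be a convex quadratic and $p\geq3$. If $\delta_k=\delta$ for all $k$ and $0<p\delta\leq R^2$, then every run of radius $R$ satisfies $\lim_kF(x^k)-F^*\leq8\Lambda(\delta)$.
\end{corollary}

\begin{proof}
Take $j=0$ and $h=(p\delta/R^2)^{1/(1+\theta)}$ in \eqref{eq:recurrence}, and let $k\to\infty$.
\end{proof}

\begin{corollary}[Decreasing Error Case]\label{cor:decreasing}
Let $f$ be a convex quadratic and $p\geq3$. If $\delta_k\leq Dk^{-(2-2/p)}$ for all $k$ and $pD\leq R^2$, then every run of radius $R$ satisfies
\[
F(x^k)-F^*\leq\frac{256\,p^2R^2+32\,\Lambda(D)}{k}\qquad\text{for all }k\geq1 .
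\]
\end{corollary}

\begin{proof}
For $a=2-2/p$, we have $\Lambda(Dk^{-a})=\Lambda(D)/k$ in Theorem \ref{thm:upper}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, we construct periodic runs of Algorithm \ref{alg:main}. We begin with the LASSO problem
\begin{equation}\label{eq:lasso}
\min_x\ \tfrac12\|Ax-b\|^2+\lambda\|x\|_1
\end{equation}
and the pre-conditioners $B_i=A_i^TA_i$. This is the setting of the experiments in \cite{MGH22}.

The columns of $A$ will lie on a closed trigonometric curve, and each block will pass from one column to the next. Such a step is of type 2 when the negative least-squares residual correlates with the new column almost as well as with any signed column of that block. The following lemma supplies correlations with this property. Its proof is in the appendix.

\begin{lemma}\label{lem:trig}
Let $p\geq3$, let $N\geq2$ be even, and let $J=\{1,3,\ldots,N-1\}$. Put $\tau=\frac{p-1}{2p}$ and $\omega_j=\pi j/N$. Let $\nu_1=1+p/40$, and let $\nu_j=j^{-1-\theta}$ for $j\geq3$. Define
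\[
c(m):=\sum_{j\in J}\nu_j\cos\Bigl(\omega_j(m+\tau)+\frac\pi p\Bigr)\quad(m\in\Z),\qquad\lambda:=\max_m|c(m)| .
\]
Then $\sum_{j\in J}\nu_j\leq p$, $\lambda\geq p/57$, and $\lambda-c(0)\leq7N^{-\theta}$.
\end{lemma}

\begin{theorem}[Error Floor: LASSO Case]\label{thm:lasso}
Let $p\geq3$ and $0<p\delta\leq R^2$, and put $N=2\lceil(R^2/(p\delta))^{p/(2p-2)}\rceil$. There is a problem \eqref{eq:lasso} with $b=0$ and $p$ invertible blocks $A_i\in\R^{N\times N}$ on which Algorithm \ref{alg:main}, with $B_i=A_i^TA_i$ and fixed tolerance $\delta$, has a periodic run of radius $R$ satisfying
\[
F(x^k)-F^*\geq\frac{\Lambda(\delta)}{720}\qquad\text{for all }k\geq0 .
\]
The initial sublevel set lies within distance $30\sqrt p\,R$ of the unique minimizer.
\end{theorem}

\begin{proof}
We use the notation of Lemma \ref{lem:trig}, and we rescale the problem at the end.

\medskip\noindent\emph{The columns.} Identify $\C^J$ with $\R^N$, using the inner product $\re a^{\mathsf H}b$. For $j\in J$ and $t\in\Z$, define
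\[
\phi_j=\frac{2\pi-\omega_j}{p},\qquad\kappa_j=\frac{\sin(\omega_j/2)}{\sin(\phi_j/2)},\qquad a_t=\Bigl(\sqrt{\nu_j/\kappa_j}\;e^{\ii\phi_jt}\Bigr)_{j\in J},\qquad r_t=\sum_{l=0}^{p-1}a_{t-l}.
\]
Since $p\phi_j/2=\pi-\omega_j/2$ and $(p-1)\phi_j/2=\pi-\pi/p-\tau\omega_j$, summing the geometric series gives
\begin{equation}\label{eq:modes}
(r_t)_j=-\kappa_je^{\ii(\pi/p+\tau\omega_j)}(a_t)_j,\qquad(a_{t+pm})_j=e^{-\ii\omega_jm}(a_t)_j .
\end{equation}
In particular, $a_{t+pN}=-a_t$ and
\begin{equation}\label{eq:correlation}
\ip{-r_t}{a_{t+pm}}=c(m)\qquad\text{for all }t,m\in\Z .
\end{equation}
The number $\kappa_j$ is the modulus of a sum of $p$ unit complex numbers, so $\kappa_j\leq p$. Also $\sin(\omega_j/2)\geq1/N$ and $\sin(\phi_j/2)\leq\pi/p$, so $\kappa_j\geq p/(\pi N)$. The following norms do not depend on $t$, and Lemma \ref{lem:trig} bounds them:
\begin{equation}\label{eq:norms}
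\|a_t\|^2=\sum_{j\in J}\frac{\nu_j}{\kappa_j}\leq\pi N,\qquad\|r_t\|^2=\sum_{j\in J}\nu_j\kappa_j\leq p^2 .
\end{equation}

\medskip\noindent\emph{The problem.} Let $A_i$ have the columns $a_i,a_{i+p},\ldots,a_{i+(N-1)p}$, and let $F(x)=\frac12\|Ax\|^2+\lambda\|x\|_1$. If $A_iy=0$, then by \eqref{eq:modes} the real polynomial $\sum_{m=0}^{N-1}y_mz^m$ vanishes at the $N$ distinct points $e^{\pm\ii\omega_j}$. Hence $y=0$, so $A_i$ is invertible. The unique minimizer is $x^*=0$, and $F^*=0$.

\medskip\noindent\emph{The run.} Extend the standard basis $e_0,\ldots,e_{N-1}$ of $\R^N$ to all integer indices by $e_{m+N}=-e_m$. Then $A_ie_m=a_{i+pm}$ for all $m$. Set $x_i^k=e_k$ for every block $i$. For $k\geq1$ and $0\leq i\leq p$, we have $Ax^{k-1,i}=r_{pk+i}$. Thus $f$ and $F$ are constant along the run, including its intermediate points, and
\begin{equation}\label{eq:value}
F(x^k)=p\lambda+\tfrac12\|r_0\|^2\geq\frac{p^2}{57},\qquad\|x^k\|_B^2=p\|a_0\|^2\leq\pi pN .
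\end{equation}
For the step that produces $x_i^k$, the vector in \eqref{eq:step} is
\[
s=-A_i^TAx^{k-1,i-1}-A_i^TA_i(e_k-e_{k-1})=-A_i^Tr_{pk+i}.
\]
By \eqref{eq:correlation}, $\ip{s}{e_{k+m}}=c(m)$ for all $m$. Hence $\|s\|_\infty=\lambda$, so the conjugate of $\Psi_i=\lambda\|\cdot\|_1$ vanishes at $s$. Therefore
\begin{equation}\label{eq:gap}
\Psi_i(e_k)+\Psi_i^*(s)-\ip{s}{e_k}=\lambda-c(0)\leq7N^{-\theta},
\end{equation}
and every step is of type 2 with tolerance $7N^{-\theta}$.

By \eqref{eq:norms} and $\lambda\geq p/57$, we also have $F(x^0)\leq30p\lambda$. So each $x$ in the initial sublevel set satisfies $\|x\|_B\leq\|a_0\|\,\|x\|_1\leq30p\|a_0\|=30\sqrt p\,\|x^0\|_B$.

\medskip\noindent\emph{Rescaling.} Multiply $A$ by $\sqrt\chi$ and $\lambda$ by $\chi$, where $\chi=R^2/(\pi pN)$. This multiplies $F$, $\|\cdot\|_B^2$, and the tolerance by $\chi$. By \eqref{eq:value}, the run now has radius $R$. Let $T=(R^2/(p\delta))^{1/(1+\theta)}\geq1$, so that $2T\leq N\leq4T$. Since $\theta\geq1/3$, the new tolerance is
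\[
\frac{7R^2}{\pi pN^{1+\theta}}\leq\frac{7}{2^{4/3}\pi}\,\delta\leq\delta .
\]
The new objective value is at least $pR^2/(57\pi N)\geq pR^2/(720\,T)=\Lambda(\delta)/720$.
\end{proof}

Theorem \ref{thm:lasso} and Corollary \ref{cor:fixed} determine the worst error floor, jointly in $p$, $\delta$, and $R$, up to an absolute constant. We add two observations. First, the least-squares residual is dual feasible for each block LASSO subproblem along this run, and \eqref{eq:gap} is the corresponding duality gap. The run therefore passes the usual LASSO duality gap test at every step. Second, adding the constraints $\|x_i\|_1\leq1$ preserves \eqref{eq:step} and places all of $\dom F$ within distance $R$ of $x^*$. So the dependence on $p$ remains sharp for quadratic $f$ if $R$ is required to bound the whole initial sublevel set.

Our second construction shows that Section \ref{sec:upper} needs $f$ to be quadratic. In it, the errors move the gradient so that each block is updated exactly when its useful partial derivative is zero.

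\begin{theorem}[Error Floor: General Smooth Case]\label{thm:general}
Let $0<2\delta\leq R^2$. There is a problem \eqref{eq:problem} with two blocks in $\R^2\times\R^2$, with $\nabla f$ $1$-Lipschitz, and with $\dom F$ within distance $R$ of a minimizer, on which Algorithm \ref{alg:main} with $B_i=I$ and fixed tolerance $\delta$ has a periodic run satisfying
\[
F(x^k)-F^*\geq\frac{R\sqrt\delta}{6}\qquad\text{for all }k\geq0 .
\]
\end{theorem}

\begin{proof}
Write $x_i=(t_i,y_i)$, and put $\eta=\sqrt{\delta/12}$ and $T=R/\sqrt3$. Let $\Psi_i$ be the indicator of $[0,T]\times[-2\eta,2\eta]$. Every $x\in\dom F$ then satisfies $\|x\|^2\leq2T^2+8\eta^2\leq R^2$. Let $\mathcal C$ consist of the coefficient vectors of the four linear forms
\[
t_2\pm(y_1+y_2),\qquad t_1\pm(y_1-y_2).
\]
These vectors have squared norm $3$ and pairwise inner products at least $-1$. Let $K$ be the convex hull of $\eta\,\mathcal C\cup\{0\}$, and define
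\[
f(x)=\max_{g\in K}\bigl\{\ip{g}{x}-\tfrac12\|g\|^2\bigr\}.
\]
This function is convex, and its gradient is the projection onto $K$, which is $1$-Lipschitz. Since $f\geq0=f(0)$, the origin is a minimizer and $F^*=0$.

Keep $t_1=t_2=T$, and let each step reverse the sign of $y_i$, so that $(y_1,y_2)/(2\eta)$ follows the cycle
\[
(1,1)\to(-1,1)\to(-1,-1)\to(1,-1)\to(1,1).
\]
At each point $x$ of this cycle, one vector $c\in\mathcal C$ has $\ip{c}{x}=T+4\eta$. Every other $c'\in\mathcal C\cup\{0\}$ has $\ip{c'}{x}\leq T$, and hence
\[
\ip{x-\eta c}{c'-c}\leq-4\eta+\eta\bigl(3-\ip{c}{c'}\bigr)\leq0 .
\]
Thus $\nabla f(x)=\eta c$. It follows that $F$ has the constant value $\eta T+\frac52\eta^2\geq R\sqrt\delta/6$ on the cycle.

It remains to verify the inclusion in \eqref{eq:step}. Before block 1 is updated we have $y_1=y_2$, so $c$ does not involve $t_1$. Before block 2 is updated we have $y_1=-y_2$, so $c$ does not involve $t_2$. In both cases $\nabla_if(x)=(0,y_i/2)$, and the vector in \eqref{eq:step} is $s=(0,3y_i/2)$. The maximum of $\ip{s}{u-x_i^+}$ over $u\in\dom\Psi_i$ is $3\eta\cdot4\eta=\delta$, as required.
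\end{proof}

We can now characterize the tolerances that preserve the rate $\cO(1/k)$. Fix $p$, $R$, and a non-increasing sequence $\{\delta_k\}$. For a class of problems, let $\mathcal E(k)$ be the supremum of $F(x^k)-F^*$ over all runs of radius $R$ on problems in the class. The supremum ranges over all dimensions and all pre-conditioners that satisfy \eqref{eq:smooth}.

\begin{corollary}[Tolerance Thresholds]\label{cor:threshold}
The following hold for Algorithm \ref{alg:main}.
\begin{enumerate}[(i)]
\item Let $p\geq3$. For the class of problems with quadratic $f$, and also for the class of LASSO problems, $\mathcal E(k)=\cO(1/k)$ if and only if $\delta_k=\cO(k^{-(2-2/p)})$.
\item Let $p\geq2$. For the class of all problems \eqref{eq:problem}, $\mathcal E(k)=\cO(1/k)$ requires $\delta_k=\cO(k^{-2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If $\delta_k\leq Dk^{-(2-2/p)}$, apply Corollary \ref{cor:decreasing} with the radius $\max\{R,\sqrt{pD}\}$. For the converse, fix $k$ with $\delta_k>0$. Apply Theorem \ref{thm:lasso} with the radius $R'=R/(30\sqrt p)$ and the tolerance $\delta=\min\{\delta_k,R'^2/p\}$. Follow the periodic run for $k$ cycles, which is allowed because the tolerances are non-increasing, and take exact steps afterwards. This run stays in the initial sublevel set, so it has radius $R$. Hence
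\[
\mathcal E(k)\geq C\min\{\delta_k,R'^2/p\}^{p/(2p-2)},
\]
where $C>0$ depends only on $p$ and $R$. The claim follows.

(ii) Use Theorem \ref{thm:general} in the same way, after adding $p-2$ blocks that are constrained to equal zero and do not appear in $f$. This gives $\mathcal E(k)\geq\frac R6\min\{\delta_k,R^2/2\}^{1/2}$.
\end{proof}

\section{Conclusion}

We determined how far the error exponents of I-CBPG improve under type-2 errors, for monotone runs with bounded iterates. For general smooth convex $f$ and at least two blocks, the exponents of \cite{MGH22} are already optimal. For quadratic $f$ and $p\geq3$ blocks, the worst error floor has order $\delta^{p/(2p-2)}$, and the tolerance threshold for the rate $\cO(1/k)$ is $k^{-(2-2/p)}$. Since random block selection has an $\cO(\delta)$ floor, the order of the blocks changes the exponent with which errors affect the solution.

Our lower bounds concern the worst admissible errors, and a particular inner solver may behave better. The LASSO examples also grow in dimension as $\delta\to0$. We have not determined the worst error floor for quadratic $f$ in a fixed dimension.

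\appendix
\section{Proof of Lemma \ref{lem:trig}}

\begin{proof}
Recall that $1/3\leq\theta<1$. By convexity, $j^{-1-\theta}\leq\frac12\int_{j-1}^{j+1}y^{-1-\theta}\,dy$ for $j\geq3$. Hence, for every even $L\geq2$,
\begin{equation}\label{eq:tail}
\sum_{j>L,\ j\text{ odd}}j^{-1-\theta}\leq\frac{L^{-\theta}}{2\theta}\leq\frac32L^{-\theta}.
\end{equation}
Taking $L=2$ gives $\sum_{j\in J}\nu_j\leq\frac52+\frac p{40}\leq p$. By orthogonality, the mean of $c(m)^2$ over its period $2N$ is $\frac12\sum_{j\in J}\nu_j^2$. Thus $\lambda\geq\nu_1/\sqrt2\geq p/57$.

To bound $\lambda-c(0)$, we compare $c$ with the continuous functions
\[
\Phi(y):=\sum_{j\geq1,\ j\text{ odd}}j^{-1-\theta}\cos\Bigl(jy+\frac\pi p\Bigr),\qquad H(y):=\Phi(y)+\frac p{40}\cos\Bigl(y+\frac\pi p\Bigr).
\]
Both change sign when $y$ is shifted by $\pi$.

\medskip\noindent\emph{Step 1: The derivative of $\Phi$.} For $y\in(0,\pi)$, let $\sigma(y)=\sum_{l\geq0}(-1)^l(y+l\pi)^{\theta-1}$. The terms $b_l=(y+l\pi)^{\theta-1}$ decrease to zero, and so do their differences $b_l-b_{l+1}$. Since $2\sigma(y)-b_0=\sum_{l\geq0}(-1)^l(b_l-b_{l+1})$, we have
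\begin{equation}\label{eq:sigma}
\tfrac12y^{\theta-1}\leq\sigma(y)\leq y^{\theta-1}.
\end{equation}
We claim that
\begin{equation}\label{eq:derivative}
\Phi'(y)=-\frac{\pi}{2\Gamma(\theta)}\,\sigma(y)\qquad(0<y<\pi).
\end{equation}
Let $\tilde\Phi$ be the antiderivative of the right-hand side with $\tilde\Phi(\pi)=-\tilde\Phi(0)$. Extend it continuously to $\R$ by $\tilde\Phi(y+\pi)=-\tilde\Phi(y)$. Its even Fourier coefficients vanish. The partial sums of $\sigma$ are bounded by $y^{\theta-1}$, so for odd $j\geq1$ dominated convergence and a classical Gamma integral give
\[
\int_0^\pi\sigma(y)e^{-\ii jy}\,dy=\lim_{l\to\infty}\int_0^{l\pi}y^{\theta-1}e^{-\ii jy}\,dy=\Gamma(\theta)j^{-\theta}e^{-\ii\pi\theta/2}.
\]
Integrating by parts, and using $\pi(1-\theta)/2=\pi/p$, we find that the $j$th Fourier coefficient of $\tilde\Phi$ is
\[
\frac1\pi\int_0^\pi\tilde\Phi(y)e^{-\ii jy}\,dy=\frac1{\pi\ii j}\int_0^\pi\tilde\Phi'(y)e^{-\ii jy}\,dy=\frac12j^{-1-\theta}e^{\ii\pi/p}.
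\]
The real continuous functions $\Phi$ and $\tilde\Phi$ thus have the same Fourier coefficients. They are equal, which proves \eqref{eq:derivative}.

\medskip\noindent\emph{Step 2: Monotonicity.} We use the bounds $0.88\leq\Gamma(1+\theta)\leq1$. For $0<y<\pi$, \eqref{eq:sigma} and \eqref{eq:derivative} give
\[
\Phi'(y)\leq-\frac{\pi^\theta}{4\Gamma(\theta)}\leq-\frac\theta4\leq-\frac1{12}.
\]
On the same interval $\sin(y+\pi/p)\geq-\pi/p$, so $H'(y)\leq-\frac1{12}+\frac\pi{40}<0$. Therefore $\Phi$ and $H$ both decrease on $[0,\pi]$ and increase on $[-\pi,0]$.

\medskip\noindent\emph{Step 3: Sampling.} Put $y_m=\pi(m+\tau)/N$. By Step 2, the maximum of $H(y_m)$ over $m\in\Z$ is attained at $m=0$ or $m=-1$. Since $0<y_0\leq\pi/(2N)$, Step 2, \eqref{eq:sigma}, and \eqref{eq:derivative} give
\[
\Phi(y_{-1})-\Phi(y_0)\leq\Phi(0)-\Phi(y_0)\leq\frac{\pi y_0^\theta}{2\Gamma(1+\theta)}\leq3N^{-\theta}.
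\]
Moreover,
\[
\frac p{40}\Bigl[\cos\Bigl(y_{-1}+\frac\pi p\Bigr)-\cos\Bigl(y_0+\frac\pi p\Bigr)\Bigr]
=\frac p{20}\sin\Bigl(\frac\pi p-\frac{\pi}{2pN}\Bigr)\sin\frac\pi{2N}\leq\frac{\pi^2}{40N}\leq N^{-\theta}.
\]
Hence $H(y_m)-H(y_0)\leq4N^{-\theta}$ for every $m$. By \eqref{eq:tail}, we have $|c(m)-H(y_m)|\leq\frac32N^{-\theta}$, so $c(m)-c(0)\leq7N^{-\theta}$ for every $m$. Finally, $c(m+N)=-c(m)$ implies that $\lambda=\max_mc(m)$, which completes the proof.
\end{proof}

\end{document}
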